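# SVRG Without Randomness: Sharp Stepsize Thresholds for Convex and Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** The analysis of stagewise SVRG by Jia and Cui never uses the randomness of the sampled indices. We ask how large the stepsize $\eta$ can be if SVRG must converge for every index sequence under the Polyak–Łojasiewicz condition. Let $L$ and $L_F$ be the smoothness constants of the $n$ components and of their mean, and let $\mu$ be the PL modulus. If each epoch visits convex components once each, in any order, convergence is guaranteed exactly when $(n-1)\eta L_F<1$. The complexity is $O(n(L_F/\mu)\log(1/\epsilon))$, which improves the known bounds for cyclic SVRG by a factor that can reach $n$ or more. For $m$ unrestricted indices per epoch and $L_F=L$, the threshold is given by $(1+\eta L)^m=3$ for nonconvex components and by $m\eta L=2$ for convex ones. For convex components with $L_F\ll L$, it depends on the choice of snapshot. The critical value of $m\eta$ has order $1/L$ for the last iterate, $1/\sqrt{LL_F}$ for the uniform average, and $1/L_F$ for averages with decreasing weights. In the last case we find the exact asymptotic constant.

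**Keywords:** variance reduction; stagewise stepsize; cyclic order; stability threshold; nonconvex

**MSC:** 90C26; 90C25; 65K10

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

whose components are differentiable and need not be convex. An epoch of the stochastic variance reduced gradient method (SVRG) [1] starts from a snapshot $y_0=x$ and performs the steps

$$y_{t+1}=y_t-\eta\,[\nabla f_{i_t}(y_t)-\nabla f_{i_t}(x)+\nabla F(x)],\qquad t=0,\dots,m-1.\tag{2}$$

Jia and Cui [2] group the epochs into stages, reduce $\eta$ between stages, and call the result S-SVRG. The usual analyses of (2) rely on the unbiasedness of the bracket. Theirs does not: the estimates behind their Theorem 2 hold for any indices $i_t$, and the second part of that theorem contains no expectation.

This suggests a question. *What is the largest stepsize for which SVRG converges whatever the indices are, and which smoothness constant determines it?*

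The question matters when data arrive in a fixed or uncontrolled order. There are two candidate constants, the smoothness $L$ of the components and the smoothness $L_F$ of $F$, and they can be far apart. For least squares with unit-norm, isotropic rows, $L=1$ and $L_F=1/d$, where $d$ can be as large as $n$.

### 1.1. Related Works

With independent uniform indices, SVRG converges linearly in expectation under strong convexity [1] and under the Polyak–Łojasiewicz (PL) condition [3,4]. Weighted snapshots are analyzed in [5]. These results give no guarantee for a prescribed order.

For cyclic SVRG, Malinovsky et al. [6] use $\eta\le\frac1{4nL}\sqrt{\mu/L}$ and obtain $O((L/\mu)^{3/2}\log(1/\epsilon))$ epochs. The bound $O((L/\mu)\log(1/\epsilon))$ was obtained by Huang et al. [7] for a damped Finito method and by Medyakov et al. [8] for shuffled variants of SVRG and SARAH. For the incremental aggregated gradient method, Vanli et al. [9] obtain the same form with the mean $\bar L$ of the component constants, which still equals $1$ in the example above. Cai et al. [10] use duality to replace $L$ by data-dependent constants for shuffled SGD without variance reduction.

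The local steps of FedLin [11] are (2) with one repeated index. It is known from [8,11] that corrected steps of size a small multiple of $1/(mL)$ yield linear convergence, and we do not claim this as new. To our knowledge, the exact thresholds, the independence from $L$ under permutations, and the separation of snapshot rules have not appeared before.

Our energy estimates are in the spirit of the dissipativity analysis of SVRG in [12]. Representing a gradient difference by a complex multiplier is the idea behind scaled relative graphs [13].

### 1.2. Contributions

- For permutation orders and convex components, the threshold is exactly $1/((n-1)L_F)$. For $\ell$-weakly convex components it has order $1/(n(L_F+\ell))$. The resulting complexity does not involve $L$ and is tight for the method with a constant stepsize (Theorem 1).
- For arbitrary orders, we find the exact threshold of the epoch used in [2], for every $m$ and every degree of nonconvexity (Theorem 2).
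- For arbitrary orders and $L_F\ll L$, increasing, constant and decreasing snapshot weights have thresholds of three different orders (Theorem 3).

Section 2 fixes the assumptions, and Section 3 states the results. Section 4 gives examples, and Sections 5 and 6 discuss limitations and conclude. Appendix A contains the proofs.

## 2. Notions and Preliminaries

The norm is Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\ell$-weakly convex* if adding $\frac\ell2\|\cdot\|^2$ makes it convex. Every $L$-smooth function is $L$-weakly convex.

Throughout, $F$ is $L_F$-smooth, $F^*=\inf F$ is finite, and the PL condition holds for some $\mu>0$:

$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\qquad\text{for all }x.\tag{3}$$

We drop the global bound $\|\nabla F\|\le G$ assumed in [2], because together with (3) it forces $F$ to be constant. Indeed, it bounds $F-F^*$ by $G^2/(2\mu)$, while each ascent step $x\mapsto x+\nabla F(x)/L_F$ multiplies $F-F^*$ by at least $1+\mu/L_F$.

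We use two standard facts [14, Section 2.1]. A differentiable convex function $\phi$ is $h$-smooth if and only if $\frac h2\|\cdot\|^2-\phi$ is convex. If such an $h$-smooth function has its minimum value $0$ at the origin, then

$$\|\nabla\phi(v)\|^2\le h\langle\nabla\phi(v),v\rangle,\qquad \|\nabla\phi(v)\|^2\le 2h\,\phi(v).\tag{4}$$

All our convergence proofs end in the same way. Let $g=\nabla F(x)$, and suppose that a displacement $u$ satisfies

$$\|u\|^2\le H\langle g,u\rangle,\qquad \langle g,u\rangle\ge a\|g\|^2,\tag{5}$$

with $a>0$ and $0<H<2/L_F$. Smoothness gives $F(x-u)\le F(x)-a(1-HL_F/2)\|g\|^2$, so by (3),

$$F(x-u)-F^*\le\big(1-\mu a(2-HL_F)\big)\,(F(x)-F^*).\tag{6}$$

## 3. Stepsize Thresholds for SVRG

### 3.1. Algorithm Development

Algorithm 1 is one epoch with a general snapshot rule. A stage of S-SVRG repeats it with the *last-iterate* rule $p_m=1$.

> **Algorithm 1** One epoch of SVRG with prescribed indices.
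> 1. **Input:** snapshot $x$, stepsize $\eta$, indices $i_0,\dots,i_{m-1}$, weights $p_1,\dots,p_m\ge0$ with sum $1$.
> 2. Set $y_0=x$ and compute $y_1,\dots,y_m$ by (2).
> 3. **Output:** the new snapshot $x^+=\sum_{t=1}^m p_ty_t$.

In a *permutation order*, $m=n$ and each epoch uses each index once. The permutation may change between epochs, so cyclic order and every realization of random reshuffling are included. In an *arbitrary order*, both $n$ and the indices are unrestricted.

Fix a problem class, a type of order, $m$ and the weights. We call $\eta$ **safe** if the values of $F$ at the snapshots converge to $F^*$ for every problem in the class, every starting point and every admissible index sequence. The dimension and the modulus $\mu>0$ are unrestricted.

Multiplying all $f_i$ by a number in $(0,1)$ preserves each class below and has the same effect as reducing $\eta$. The safe stepsizes therefore form an interval. Its supremum is the **threshold** $\eta^*$.

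### 3.2. Theoretical Aspects of Permutation Orders

**Theorem 1.** *Consider permutation orders with $n\ge2$, the last-iterate rule, and $\ell$-weakly convex components, where $\ell\ge0$. No smoothness constant is prescribed for the components. Put $M=L_F+\ell$.*

1. *If $\ell=0$, then $\eta$ is safe if and only if*
$$(n-1)\,\eta L_F<1,$$
*and in that case the convergence is linear.*
2. *For every $\ell\ge0$, we have $\frac1{2nM}\le\eta^*\le\frac{n}{(n-1)^2M}$. If $\eta\le\frac1{2nM}$, every epoch satisfies*
$$F(x^+)-F^*\le\Big(1-\frac{\mu n\eta}{10}\Big)(F(x)-F^*).$$
3. *For a given $\mu\le L_F/4$ and $\epsilon\le1/2$, the best constant stepsize needs $\Theta(n(M/\mu)\log(1/\epsilon))$ component gradients in the worst case to reduce $F-F^*$ by the factor $\epsilon$.*

See Appendix A.1 for the proof.

**Remark 1.** For convex components, no ordering of the data makes the guarantee of SVRG worse than that of gradient descent by more than a constant factor. In the least-squares example of Section 1, Theorem 1 gives $O(\log(1/\epsilon))$ epochs. The earlier linear rates in Table 1 are larger by a factor $d$ or $d^{3/2}$.

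**Table 1.** Guarantees that do not rely on random indices. References [6–9] assume strong convexity.

| Method | Order | Epochs |
|---|---|---|
| S-SVRG [2] | arbitrary | order $\epsilon^{-1/2}$ |
| Cyclic SVRG [6] | cyclic | $O((L/\mu)^{3/2}\log(1/\epsilon))$ |
| Finito and SVRG variants [7,8] | cyclic | $O((L/\mu)\log(1/\epsilon))$ |
| Incremental aggregated gradient [9] | cyclic | $O((\bar L/\mu)\log(1/\epsilon))$ |
| SVRG, Theorem 1 | any permutations | $\Theta(((L_F+\ell)/\mu)\log(1/\epsilon))$ |

### 3.3. Theoretical Aspects of Arbitrary Orders

We now take the setting of [2], where one constant $L$ describes both $F$ and its components. Define

$$q=1+\eta\ell,\qquad H_t=\eta(1+q+\dots+q^{t-1}).\tag{7}$$

**Theorem 2.** *Consider arbitrary orders, the last-iterate rule, and $L$-smooth, $\ell$-weakly convex components, where $0\le\ell\le L$ and $L_F=L$.*

1. *If $LH_m<2$, every epoch satisfies*
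$$F(x^+)-F^*\le\Big[1-\frac\mu L\Big(1-\frac{LH_m}2\Big)\big(1-(1-\eta L)^m\big)\Big](F(x)-F^*).$$
2. *If $LH_m>2$, the snapshots diverge on a one-dimensional quadratic problem in the class.*

*Hence $\eta^*=\big((1+2\ell/L)^{1/m}-1\big)/\ell$ for $\ell>0$, and $\eta^*=2/(mL)$ for $\ell=0$. For general smooth components, $\eta^*=(3^{1/m}-1)/L$.*

See Appendix A.2 for the proof.

**Remark 2.** If $m\eta L\le\frac12$, then $LH_m\le e^{1/2}-1<\frac23$ and $1-(1-\eta L)^m\ge\frac34m\eta L$. The factor in part 1 is then at most $1-\mu m\eta/2$. Suppose that stage $k$ of S-SVRG runs $S_k$ epochs with $\eta_k\le1/(2mL)$ and returns its last snapshot. For every index sequence, the output after $T$ stages satisfies

$$F(x_T)-F^*\le\exp\Big(-\frac{\mu m}2\sum_{k<T}\eta_kS_k\Big)(F(x_0)-F^*).$$

Thus there is no error floor for the stagewise decay to remove. Its role in a worst-case guarantee is to bring an untuned stepsize below $\eta^*$.

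### 3.4. Theoretical Aspects of the Snapshot Rule

Can $L_F$ replace $L$ for arbitrary orders too? This depends on the weights. A *profile* is a nonnegative function $\omega\in C^1[0,1]$ with integral $1$. It defines the weights $p_t=\int_{(t-1)/m}^{t/m}\omega$, and we set $p_{m+1}=0$.

**Theorem 3.** *Consider arbitrary orders and convex $L$-smooth components, with $0<L_F\le L$.*

1. *For the last-iterate rule, and for every profile with $\omega'>0$ somewhere, there are $C$ and $m_0$, depending only on the rule, such that*
$$\frac2L\le m\eta^*\le\frac CL\qquad\text{for all }m\ge m_0.$$
2. *For the uniform average $\omega\equiv1$, and all $m$ large enough in terms of $L/L_F$,*
$$\frac1{\sqrt{LL_F}}\le m\eta^*\le\frac{21}{\sqrt{LL_F}}.$$
3. *Let $\omega'<0$ on $[0,1]$, and put $B=\sum_{t=1}^m p_t^2/(p_t-p_{t+1})$. Then $\eta^*\ge\min\{2/L,\,1/(BL_F)\}$ for every $m$. As $L/L_F\to\infty$ and $mL_F/L\to\infty$,*
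$$m\eta^*L_F\longrightarrow\frac1I,\qquad I=\int_0^1\frac{\omega(s)^2}{|\omega'(s)|}\,ds.$$

*Below the stated lower bounds the convergence is linear. The upper bounds come from least-squares problems in $\mathbb R^2$ for which $F$ is a multiple of $\|x\|^2$.*

See Appendix A.3 for the proof.

**Remark 3.** For $\omega(s)=2(1-s)$ we have $I=\frac23$, and $B=\frac{2m}3-\frac1{6m}+\frac1{2m^2}\le\frac{2m}3$ for $m\ge3$. Every $\eta<\min\{2/L,\ 3/(2mL_F)\}$ is then safe, and the constant $3/2$ is asymptotically sharp. For the last-iterate rule, no reduction of $L_F$ raises the threshold above $C/(mL)$.

## 4. Numerical Examples

These examples are direct calculations. No data experiments are reported.

### 4.1. Nonconvex Components

For $\ell=L$ and $m=1,2,5,10$, Theorem 2 gives $m\eta^*L\approx2,\ 1.464,\ 1.229,\ 1.161$. The values decrease to $\ln3\approx1.099$.

### 4.2. Least Squares

The following epoch shows why the last iterate is sensitive to $L$. In $\mathbb R^2$, let $f_1,f_2,f_3$ be half the squared distances to the lines through the origin at $0^\circ,60^\circ,120^\circ$. Let the other $n-3\ge1$ components vanish. Then $L=1$ and $F(x)=\frac3{4n}\|x\|^2$.

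Take $\eta=1$ and a snapshot with $\nabla F(x)=(1,0)$. Use a zero component eleven times, then $f_2$, then $f_3$. The displacements $u_t=x-y_t$ are

$$u_{11}=(11,0),\qquad u_{12}=\Big(\frac{15}4,\frac{11\sqrt3}4\Big),\qquad u_{13}=\Big(-\frac18,\frac{9\sqrt3}8\Big).$$

Two convex components have turned the displacement uphill. By convexity, $F(y_{13})\ge F(x)+\frac18$, however small $L_F$ is.

## 5. Discussion

The instance that makes Theorem 1(1) exact has one dominant component, but the order $1/(nL_F)$ does not depend on this imbalance. For even $n\ge6$, take $f_i=L_Fx^2$ for $i\le n/2$ and $f_i=0$ otherwise, so that $L=2L_F$. If $4/n<\eta L_F\le1$, a cyclic epoch gives $x^+=(1-c)x$ with $c\ge n\eta L_F/2>2$, and the method diverges.

Our thresholds concern guarantees for every index sequence. With independent sampling, SVRG can converge in expectation far above them. Also, Theorem 3 concerns stability and does not improve the worst-case speed: for $\eta\le2/L$, repeating the component $\frac L2\|x\|^2$ keeps every displacement at most $2\|\nabla F(x)\|/L$.

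Theorem 1 with $\ell>0$ and Theorem 3(1–2) are sharp only up to constants. We have not classified nonconstant, nonincreasing profiles whose derivative has zeros.

## 6. Conclusions

We determined how large the SVRG stepsize can be when the indices are not random. If every epoch is a permutation of convex components, only the smoothness of the mean matters, and the threshold is $1/((n-1)L_F)$. For unrestricted indices, the last-iterate epoch of S-SVRG is governed by the smoothness of the components. For convex components and long epochs, uniform averaging replaces $L$ by $\sqrt{LL_F}$, and decreasing weights replace it by $L_F$.

## Abbreviations

| | |
|---|---|
| PL | Polyak–Łojasiewicz |
| SGD | stochastic gradient descent |
| SVRG | stochastic variance reduced gradient |
| S-SVRG | stagewise SVRG |

## Appendix A

Fix an epoch. Put $g=\nabla F(x)$, $u_t=x-y_t$, $w_t=\nabla f_{i_t}(x)-\nabla f_{i_t}(y_t)$ and $\bar u=\sum_tp_tu_t$. Then

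$$u_0=0,\qquad u_1=\eta g,\qquad u_{t+1}=u_t-\eta w_t+\eta g,\qquad x^+=x-\bar u.\tag{A1}$$

The functions

$$D_i(u)=f_i(x-u)-f_i(x)+\langle\nabla f_i(x),u\rangle+\tfrac\ell2\|u\|^2$$

are convex, have minimum value $0$ at the origin, and satisfy $\nabla D_{i_t}(u_t)=w_t+\ell u_t$.

### Appendix A.1. Proof of Theorem 1

The following lemma bounds a sum of gradients taken at different points by the curvature of the sum of the functions.

**Lemma A1.** *Let $0<h<2$. Let $\phi_1,\dots,\phi_N$ be convex and $h$-smooth, with $\phi_t\ge0=\phi_t(0)$ and $\sum_t\phi_t(v)\le\frac h2\|v\|^2$ for all $v$. Given $c_t>0$, put $C_t=c_1+\dots+c_t$ and*

$$z_0=0,\qquad v_t=z_{t-1}+c_tg,\qquad z_t=v_t-\nabla\phi_t(v_t).$$

*Then $W=C_Ng-z_N$ satisfies*

$$\|W\|^2\le\theta\,C_N\langle g,W\rangle,\qquad\theta=\max\Big\{h,\frac{2h}{1+h}\Big\}.$$

**Proof.** Let $e_t=\nabla\phi_t(v_t)$, so that $W=\sum_te_t$. Put $S=\sum_t\langle e_t,v_t\rangle$ and $Q=\sum_t\|e_t\|^2$. By (4), $Q\le hS$ and

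$$\|v_t\|^2-\|z_t\|^2=2\langle e_t,v_t\rangle-\|e_t\|^2\ge0.$$

Induction gives $\|z_t\|\le C_t\|g\|$, where $C_0=0$. Consequently,

$$\|v_t\|^2-\|z_{t-1}\|^2=2c_t\langle g,z_{t-1}\rangle+c_t^2\|g\|^2\le(C_t^2-C_{t-1}^2)\|g\|^2.$$

Summing these two relations over $t$ yields

$$2S-Q\le C_N^2\|g\|^2-\|z_N\|^2=2C_N\langle g,W\rangle-\|W\|^2.\tag{A2}$$

Next, convexity and (4) give, for every $v$,

$$\phi_t(v)\ge\phi_t(v_t)+\langle e_t,v-v_t\rangle\ge\frac{\|e_t\|^2}{2h}+\langle e_t,v-v_t\rangle.$$

Sum over $t$, use the bound on $\sum_t\phi_t$, and choose $v=W/h$. This gives

$$\|W\|^2\le2hS-Q.\tag{A3}$$

If $h\le1$, then $2hS-Q\le h(2S-Q)$. By (A2) and (A3), $(1+h)\|W\|^2\le2hC_N\langle g,W\rangle$.

If $1<h<2$, then

$$h(2S-Q)-(2-h)(2hS-Q)=2(h-1)(hS-Q)\ge0.$$

Hence $(2-h)\|W\|^2\le h(2C_N\langle g,W\rangle-\|W\|^2)$, that is, $\|W\|^2\le hC_N\langle g,W\rangle$. □

**Proof of Theorem 1.**

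*First step: reduction to Lemma A1.* The function $\frac{nM}2\|\cdot\|^2-\sum_iD_i$ is convex. Adding the convex functions $D_j$ with $j\ne i$ shows that each $D_i$ is $nM$-smooth. Also, $\sum_iD_i(u)\le\frac{nM}2\|u\|^2$.

Take $q$ and $H_t$ from (7), let $N=n-1$, and set

$$v_t=q^{-t}u_t,\qquad c_t=\eta q^{-t},\qquad\phi_t(v)=\eta q^{-2t-1}D_{i_t}(q^tv),\qquad h=n\eta Mq^{n-3}.$$

By (A1), $v_1=c_1g$ and $v_{t+1}=v_t-\nabla\phi_t(v_t)+c_{t+1}g$ for $1\le t\le N$. Each $\phi_t$ is smooth with constant $n\eta M/q\le h$.

Convexity gives $D_i(q^tv)\le q^{t-N}D_i(q^Nv)$. Since the indices are distinct,

$$\sum_{t=1}^N\phi_t(v)\le\eta q^{-N-2}\sum_{i=1}^nD_i(q^Nv)\le\frac h2\|v\|^2.$$

Thus Lemma A1 applies when $h<2$. We have $q^nC_N=H_n-\eta$ and $u_n=H_ng-E$, where $E=q^nW$. Therefore

$$\|E\|^2\le b\langle g,E\rangle,\qquad b=\theta(H_n-\eta).$$

In particular, $\langle g,E\rangle\ge0$ and $\|E\|\le b\|g\|$. If $b<H_n$, then

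$$H_n\langle g,u_n\rangle-\|u_n\|^2=H_n\langle g,E\rangle-\|E\|^2\ge0.$$

In that case $u_n$ satisfies (5) with $H=H_n$ and $a=H_n-b$.

*Second step: safe stepsizes.* Let $\ell=0$ and $(n-1)\eta L_F<1$. Then $H_n=n\eta$ and $H_nL_F=h<\frac n{n-1}\le2$. Moreover, $\theta\le\max\{h,1\}<\frac n{n-1}$, so $b=\theta(n-1)\eta<H_n$. Linear convergence follows from (6).

Now let $\ell\ge0$ and $n\eta M\le\frac12$. Then $q^n\le e^{1/2}$, so both $h$ and $H_nL_F$ are at most $e^{1/2}/2<\frac56$. Hence $\theta\le\frac{10}{11}$ and $a\ge H_n/11\ge n\eta/11$. The factor in (6) is at most $1-\frac7{66}\mu n\eta\le1-\mu n\eta/10$.

*Third step: unsafe stepsizes.* On $\mathbb R$, take $f_i=-\frac\ell2x^2$ for $i<n$ and $f_n=\frac{nM-\ell}2x^2$. Then $F=\frac{L_F}2x^2$. In the order $1,\dots,n$,

$$u_{n-1}=H_{n-1}g,\qquad u_n=\big[(1-\eta(nM-\ell))H_{n-1}+\eta\big]g.$$

Since $H_{n-1}\ge(n-1)\eta$, the bracket is nonpositive whenever

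$$\eta\ge\bar\eta:=\frac n{(n-1)(nM-\ell)}.$$

Then $|x^+|\ge|x|$ in every epoch, so $\eta$ is unsafe. We have $\bar\eta\le n/((n-1)^2M)$, and $\bar\eta=1/((n-1)L_F)$ when $\ell=0$. This completes parts 1 and 2.

For part 3, an epoch costs between $n$ and $3n$ gradients, and $\eta=1/(2nM)$ gives the upper bound. The last example satisfies (3) for every $\mu\le L_F$, so a convergent method needs $\eta<\bar\eta\le4/(nM)$. Then $\eta\mu\le\frac12$. With all $f_i=\frac\mu2x^2$, an epoch multiplies $F$ by $(1-\eta\mu)^{2n}\ge e^{-16\mu/M}$, which gives the lower bound. □

### Appendix A.2. Proof of Theorem 2

**Lemma A2.** *Let the components be $L$-smooth and $\ell$-weakly convex, with $0\le\ell\le L$, and let $LH_m\le2$. For any indices and $1\le t\le m$,*

$$\|u_t\|^2\le H_t\langle g,u_t\rangle,\qquad\langle g,u_t\rangle\ge\frac{1-(1-\eta L)^t}{2L}\|g\|^2.$$

**Proof.** Put $\rho=\frac{L+\ell}2$, $\alpha=1-\eta\frac{L-\ell}2$ and $\beta=\eta\rho$. Then $\alpha+\beta=q$ and $\alpha-\beta=1-\eta L$. Each $D_i$ is $2\rho$-smooth, so (4) gives $\|w_t-\frac{L-\ell}2u_t\|\le\rho\|u_t\|$. Hence

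$$\|u_{t+1}-\alpha u_t-\eta g\|\le\beta\|u_t\|.\tag{A4}$$

The case $g=0$ is trivial, and by homogeneity we may assume $\|g\|=1$. Both claims hold for $t=1$. Suppose they hold for some $t<m$, and write $H=H_t$, $H'=H_{t+1}=qH+\eta$ and $r=\|u_t\|\le H$.

Since $H'\ge H+\eta\ge2\eta$ and $LH'\le2$, we have

$$\eta L\le1,\qquad\alpha\ge0,\qquad\rho H'\le2,\qquad k:=H'/2-\eta\ge0.$$

The first claim at $t+1$ is equivalent to $\|u_{t+1}-\frac{H'}2g\|\le\frac{H'}2$. By (A4), it suffices to show that

$$\|\alpha u_t-kg\|\le H'/2-\beta r.\tag{A5}$$

The right side is at least $H'/2-2\eta H/H'$. This is nonnegative because $H'^2\ge(H+\eta)^2\ge4\eta H$. For the left side, $\langle g,u_t\rangle\ge r^2/H$ and $2k=qH-\eta$ give

$$\|\alpha u_t-kg\|^2\le k^2+\alpha(\eta/H-\beta)r^2.$$

With $s=r/H\in[0,1]$, expansion yields

$$(H'/2-\beta r)^2-k^2-\alpha(\eta/H-\beta)r^2=\eta H(1-s)\big[q(1+s)-\rho H's\big].$$

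The bracket is at least $1-s\ge0$, which proves (A5).

For the second claim, let $a_t=\langle g,u_t\rangle$. Since $r^2\le Ha_t$ and $\rho H\le2$,

$$\rho r\le\tfrac12+\tfrac12\rho^2r^2\le\tfrac12+\rho a_t.$$

By (A4), $a_{t+1}\ge\alpha a_t+\eta-\beta r\ge(1-\eta L)a_t+\eta/2$. This completes the induction. □

**Proof of Theorem 2.** Part 1 follows from Lemma A2 and (6).

For part 2, take $f_1=-\frac\ell2x^2$ and $f_i=\frac L2x^2$ for $i\ge2$. Then $F=\frac\lambda2x^2$ with $\lambda=L-(L+\ell)/n$. Choose $n$ so large that $\lambda H_m>2$. If every index equals $1$, then $x^+=(1-\lambda H_m)x$, and the snapshots diverge. Solving $LH_m=2$ gives the formulas for $\eta^*$. □

### Appendix A.3. Proof of Theorem 3

Here $\ell=0$. Write $\tau=m\eta$.

**First step: safe stepsizes.**

*Any weights.* If $\tau L<2$, Lemma A2 shows that every $u_t$ with $t\ge1$ satisfies (5) with $H=\tau$ and $a=\eta/2$. These inequalities define a convex set, so $\bar u$ satisfies them too. Since $L_F\le L$, (6) gives the lower bound in part 1.

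For the other parts, let $\eta L\le2$ and $\gamma=2/(\eta L)-1$. By (A1) and (4),

$$\|u_t-\eta g\|^2=\|u_{t-1}-\eta w_{t-1}\|^2\le\|u_{t-1}\|^2-\gamma\|\eta w_{t-1}\|^2.$$

Expand the left side, multiply by $p_t$, and sum. This gives

$$2\eta\langle g,\bar u\rangle\ge\eta^2\|g\|^2+\sum_{t=1}^m(p_t-p_{t+1})\|u_t\|^2+\gamma\sum_{t=1}^mp_t\|\eta w_{t-1}\|^2.\tag{A6}$$

For nonincreasing weights, the second inequality of (5) therefore holds with $a=\eta/2$. It remains to find $H$.

*Uniform weights.* Let $m\ge3$ and $\eta L\le1$, so that $\gamma\ge1/(\eta L)$. By (A6),

$$\|u_m\|^2+\gamma\sum_t\|\eta w_{t-1}\|^2\le2\tau\langle g,\bar u\rangle.$$

The numbers $\frac{m+1}2-t$ sum to zero, so

$$\bar u=\frac1m\sum_{t=1}^m(m+1-t)(u_t-u_{t-1})=\frac{m+1}{2m}u_m-\frac1m\sum_{t=1}^m\Big(\frac{m+1}2-t\Big)\eta w_{t-1}.$$

Their squares sum to at most $m^3/12$. The Cauchy–Schwarz inequality gives

$$\|\bar u\|^2\le\Big[\frac{(m+1)^2}{4m^2}+\frac m{12\gamma}\Big]2\tau\langle g,\bar u\rangle\le\Big(\tau+\frac{\tau^2L}6\Big)\langle g,\bar u\rangle.$$

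If $\tau\le1/\sqrt{LL_F}$ and $m\ge\max\{3,\sqrt{L/L_F}\}$, then $\eta L\le1$ and $HL_F\le\frac76<2$. This proves the lower bound in part 2.

*Decreasing weights.* If $\omega'<0$, then $p_t>p_{t+1}$ for all $t\le m$. By Cauchy–Schwarz and (A6),

$$\|\bar u\|^2\le B\sum_t(p_t-p_{t+1})\|u_t\|^2\le2\eta B\langle g,\bar u\rangle.$$

So $\eta$ is safe if $\eta L\le2$ and $\eta BL_F<1$.

Uniformly in $t<m$, we have $mp_t=\omega(t/m)+o(1)$ and $m^2(p_t-p_{t+1})=|\omega'(t/m)|+o(1)$. The function $|\omega'|$ is bounded away from zero, and the last term of $B$ is $p_m\le1$. Hence $B/m\to I$, and $\liminf m\eta^*L_F\ge1/I$ in the limit of part 3.

**Second step: one bad epoch gives a divergent problem.**

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta_0,\dots,\zeta_{m-1}$ satisfy $|\zeta_t|^2\le L\operatorname{Re}\zeta_t$, and define

$$U_0=0,\qquad U_{t+1}=(1-\eta\zeta_t)U_t+\eta,\qquad\bar U=\sum_tp_tU_t.$$

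Bars denote weighted averages throughout. We claim that $\eta$ is unsafe if

$$2\operatorname{Re}\bar U<L_F|\bar U|^2.\tag{A7}$$

By (A7), there is $\lambda\in(0,L_F)$ with $|1-\lambda\bar U|>1$. Regard $\xi_t=\zeta_tU_t$ as a real vector. Put $A_t=\xi_t\xi_t^\top/\langle\xi_t,U_t\rangle$, or $A_t=0$ if $\xi_t=0$. Then $A_tU_t=\xi_t$. The only possible nonzero eigenvalue of $A_t$ is $|\zeta_t|^2/\operatorname{Re}\zeta_t\in(0,L]$.

Suppose for the moment that $F=\frac\lambda2\|x\|^2$ and that an epoch uses the components $\frac12x^\top A_tx$ in turn. This epoch is a linear map $P$. By (A1), it sends the point $1$ to $1-\lambda\bar U$. By continuity, there are $\nu>1$ and an integer $K\ge3$ such that $\|Px\|\ge\nu\|x\|$ whenever $|\arg x|\le\pi/K$.

Let $R$ be the rotation by $2\pi/K$. Take the $Km$ quadratic forms with Hessians $R^jA_tR^{-j}$, where $0\le j<K$ and $0\le t<m$. The sum of these Hessians is symmetric and commutes with $R$, so it is $c$ times the identity for some $c\ge0$.

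Add $n-Km$ copies of $\frac b2\|x\|^2$, where $b=(n\lambda-c)/(n-Km)$. For large $n$ we have $0\le b\le L$, and the mean of all components is indeed $\frac\lambda2\|x\|^2$.

At any snapshot $x\ne0$, choose $j$ with $|\arg(R^{-j}x)|\le\pi/K$ and use the $j$th group of components. The epoch is then $R^jPR^{-j}$, so $\|x^+\|\ge\nu\|x\|$. The snapshots diverge, which proves the claim.

**Third step: passage to long epochs.**

Call a continuous function $\zeta:[0,1]\to\mathbb C$ a *$\Lambda$-control* if $|\zeta|^2\le\Lambda\operatorname{Re}\zeta$. Let

$$v'=1-\zeta v,\qquad v(0)=0,$$

and put $\bar v=\int_0^1\omega v$, or $\bar v=v(1)$ for the last-iterate rule. Suppose that, for some $\sigma\ge0$,

$$2\operatorname{Re}\bar v<\sigma|\bar v|^2.\tag{A8}$$

Take $\zeta_t=\zeta(t/m)/\tau$. These numbers are admissible in the second step if $\tau L\ge\Lambda$. The sequence $U_t/\tau$ is Euler's scheme for $v$ with mesh $1/m$, and it does not depend on $\tau$. Thus $\bar U/\tau\to\bar v$. By (A7), there is $m_0$, depending only on $\zeta$, $\sigma$ and the rule, such that

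$$\eta\text{ is unsafe whenever }m\ge m_0,\quad\tau L\ge\Lambda,\quad\tau L_F\ge\sigma.\tag{A9}$$

When the value of $\Lambda$ does not matter, it suffices to verify (A8) for a continuous, purely imaginary $\zeta$. For small $\delta>0$, the function $\zeta+\delta$ is a $\Lambda$-control for some finite $\Lambda$, and (A8) persists by continuity.

**Fourth step: choice of the controls.**

*Last iterate.* For $\zeta\equiv3\pi i/2$, we have $\operatorname{Re}v(1)=-2/(3\pi)<0$. So (A8) holds with $\sigma=0$, and (A9) gives the upper bound in part 1 for this rule.

*Uniform weights.* Let $\tau=21/\sqrt{LL_F}$ and $\Lambda=\tau L>4\pi$. Let $\delta\in(0,2\pi]$ solve $\delta^2+4\pi^2=\Lambda\delta$. Then $\zeta\equiv\delta+2\pi i$ is a $\Lambda$-control with $2<|\zeta|<9$, and

$$\bar v=\frac1\zeta-\frac{1-e^{-\delta}}{\zeta^2},\qquad\operatorname{Re}\bar v\le\frac{2\delta}{|\zeta|^2}=\frac2\Lambda,\qquad|\bar v|\ge\frac1{|\zeta|}-\frac1{|\zeta|^2}\ge\frac8{81}.$$

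Since $441\,(8/81)^2>4$, (A8) holds with $\sigma=441/\Lambda=\tau L_F$. Now (A9) gives the upper bound in part 2.

*General profiles.* Let $\varphi$ be smooth, with $\varphi(0)=0$ and $\varphi>0$ on $(0,1]$. Define

$$J(\varphi)=\frac{2\int\omega\varphi\varphi'}{(\int\omega\varphi)^2}=\frac{\omega(1)\varphi(1)^2-\int\omega'\varphi^2}{(\int\omega\varphi)^2}.$$

We show that (A8) can be achieved for every $\sigma\ge0$ with $\sigma>J(\varphi)$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[s_0,1]$. For small $\varepsilon>0$, put

$$\psi=\chi\arccos(\varepsilon\varphi'),\qquad r(s)=\int_0^s\cos\psi,\qquad v=re^{i\psi}.$$

Then $r\ge\varepsilon\varphi>0$ on $(0,1]$. Differentiation gives $v'=1-\zeta v$ with

$$\zeta=-i\Big(\psi'+\frac{\sin\psi}r\Big).$$

This function is purely imaginary, vanishes near $0$, and is continuous. As $s_0\to0$, bounded convergence gives

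$$\bar v\to\varepsilon^2\int\omega\varphi\varphi'+i\varepsilon\int\omega\varphi\sqrt{1-\varepsilon^2\varphi'^2}.$$

Letting $\varepsilon\to0$ afterwards, we obtain $2\operatorname{Re}\bar v/|\bar v|^2\to J(\varphi)$, as required.

Every continuous $\varphi_0\ge0$ is an $L^2$ limit of admissible functions $\varphi$ with $\varphi(1)\to0$. To see this, approximate $\varphi_0$ by a smooth nonnegative function compactly supported in $(0,1)$, and add a small positive multiple of $s$.

If $\omega'>0$ somewhere, take $\varphi_0=\max\{\omega',0\}$. The numerator of $J$ tends to $-\int\varphi_0^3<0$. So (A8) holds with $\sigma=0$, and (A9) completes part 1.

If $\omega'<0$ everywhere, take $\varphi_0=\omega/|\omega'|$. Then $J\to I/I^2=1/I$. For each $\sigma>1/I$, (A9) shows that $\tau=\sigma/L_F$ is unsafe once $m$ and $L/L_F$ are large. Hence $\limsup m\eta^*L_F\le1/I$, which completes part 3. □
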